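# Uniform Exact Recovery of Sparse Binary Vectors from Noisy One-Bit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazumdar and Sangwan showed that $O((k+\sigma^2)\log n)$ noisy one-bit or logistic measurements recover any *fixed* $k$-sparse binary vector of length $n$. We show that no choice of sensing matrix extends this guarantee to all vectors at once. At constant signal-to-noise ratio ($\sigma^2\asymp k$) and for $n\ge k^{5/2}$, the "for all" criterion requires $\tilde\Omega(k^{3/2})$ measurements, even though the noise is random.

The bound holds for every matrix whose entries have bounded mean square, which includes every matrix obeying their power constraint. It is tight for this class up to logarithms, and is attained with an efficient decoder. Under the power constraint itself we achieve $\tilde O(k^{5/3})$, while Gaussian matrices need $\Theta(k^2\log n)$. Unquantized measurements pay no such price, so signs cannot replace amplitudes in uniform recovery.

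## 1 Introduction

Let $\mathcal X$ be the set of vectors in $\{0,1\}^n$ of weight $k\le n/2$. In noisy one-bit compressed sensing, a signal $x\in\mathcal X$ is observed through a possibly random matrix $A\in\mathbb R^{m\times n}$ as
$$y(x)=\operatorname{sign}(Ax+\sigma z).\tag{1}$$
The noise $z$ is independent of $A$ and has iid coordinates. Standard Gaussian coordinates give the model 1bCSbinary of Mazumdar and Sangwan [1]. Standard logistic coordinates give logistic regression with $\beta=1/\sigma$. Our theorems cover both, and we assume $1\le\sigma\le n$.

In [1], the rows of $A$ obey the power constraint
$$\mathbb E\langle A_r,x\rangle^2\le k\quad\text{for all }r\text{ and all }x\in\mathcal X.\tag{2}$$
The average of $\langle a,x\rangle^2$ over $\mathcal X$ is at least $\frac{k(n-k)}{n(n-1)}\|a\|^2$. Hence (2) implies the weaker energy constraint
$$\mathbb E\|A\|_F^2\le 2mn.\tag{3}$$

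It is proved in [1] that, for Gaussian $A$, selecting the $k$ largest entries of the linear estimator $A^Ty$ of [2] recovers each fixed $x$ from $O((k+\sigma^2)\log n)$ measurements. A footnote there contrasts this "for each" guarantee with the "for all" criterion, under which a decoder $\phi$ must satisfy
$$P_{\rm all}:=\mathbb P\big(\exists x\in\mathcal X:\ \phi(A,y(x))\neq x\big)\to0.\tag{4}$$
As in [3], one draw of $z$ serves all signals. One may think of comparators with fixed but unknown random offsets. The decoder may know all random choices made in constructing $A$. We ask how many measurements (4) requires.

**Our contributions.**

- Every matrix satisfying (3) needs $\tilde\Omega(\min\{\sigma^2,k\}\sqrt k)$ measurements (Theorem 3).
- A matrix with entries in $[-1,1]$ and an efficient decoder achieve $\tilde O(\sigma k)$ (Theorem 1). A variant satisfying (2) achieves $\tilde O(\sigma k^{7/6}+k^{4/3})$ (Theorem 2).
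- For Gaussian matrices the answer is $\Theta((\sigma k^{3/2}+\sigma^2)\log n)$ (Theorem 5).

For $\sigma^2\asymp k$ and $n^{\Omega(1)}\le k\le n^{2/5}$, the sample complexities are as follows.

| Matrices | For each [1] | For all |
|---|---|---|
| Best matrix under (3) | $\Theta(k\log n)$ | $\tilde\Theta(k^{3/2})$ |
| Best matrix under (2) | $\Theta(k\log n)$ | between $\tilde\Omega(k^{3/2})$ and $\tilde O(k^{5/3})$ |
| iid $\mathcal N(0,1)$ entries | $\Theta(k\log n)$ | $\Theta(k^2\log n)$ |

### 1.1 Discussion of results and related works

**Intuition for the lower bounds.** A signal chosen independently of $(A,z)$ is easy to recover, so the usual application of Fano's inequality cannot prove these bounds. We instead draw a signal first, and then bias the noise so that the signal imitates a neighbor. In each row the bias averages to zero over the current posterior of the signal. Viewed alone, the noise therefore has exactly its original distribution. The process can continue as long as the posterior leaves the next measurement uncertain. The main work is to guarantee this for an arbitrary matrix.

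**Uniform recovery with noise.** Uniform $\ell_2$ guarantees for random matrices appear in [3, 4, 5]. At a constant noise level, such results use at least about $k/\rho^2$ measurements for relative error $\rho$. Exact recovery corresponds to $\rho\asymp k^{-1/2}$, so they give nothing below $k^2$. Our results show that $k^2$ is the truth for Gaussian matrices and that designed matrices beat it.

Chen, Li, Tian and Zhu [6] prove a $k^2$ lower bound for variable selection from *linear* Gaussian measurements, with real signals and adversarial noise. Here the signals are binary, the noise is random and the matrix is arbitrary.

**Noiseless one-bit compressed sensing.** Without noise, $\tilde O(k^{3/2})$ Gaussian measurements recover all binary vectors [7]. Chung, Matsumoto and Mazumdar [8] connect the noiseless problem with splitting systems. The $\tilde\Omega(k^2)$ support recovery bound of [9] uses real amplitudes and does not apply to binary vectors. Our exponent $3/2$ is caused by the noise, as Theorem 1 shows. We know of no earlier bound superlinear in $k$ for (4) at constant signal-to-noise ratio that covers all real matrices.

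**Borrowed ideas.** Our choice of prior is a smooth version of Bang's plank argument [10]. Biased product measures were used in a related way for hypercube slicing [11, 12]. The sequential centering resembles posterior matching [13]. Our decoder is a form of iterative hard thresholding [14] that discards saturated measurements, as in [15].

**Notation.** Logarithms are natural, $n$ is large, and $\Lambda=\log^2n$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$, and $c,C>0$ are absolute constants that may change. A probability is *negligible* if it is at most $Ce^{-c\Lambda}$. A union of polynomially many negligible events is negligible.

**Organization.** Section 2 states the results. Section 3 proves Theorems 1 and 3, and Section 4 lists open problems. The other proofs are in Appendix A.

## 2 Main results

### 2.1 Algorithm

For $d\le k$, let $B_d$ be a uniformly random $\pm1$ matrix with $R_d=\lceil d\Lambda\rceil$ rows and $n$ columns, chosen independently for different $d$. We estimate $v=\langle b,x\rangle$, for a row $b$, by comparing it with many thresholds.

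Given a range $L$, an accuracy $\alpha$ and a gain $a$, put
$$s=\frac\sigma a,\qquad \delta=\frac{\alpha^2}{\Lambda(s+\alpha)},\qquad J=\Big\lceil\frac{2L+\Lambda s}{\delta}\Big\rceil .$$
The *ladder* of $b$ consists of the rows $a(b-\frac{j\delta}{k}\mathbf 1)$ for $|j|\le J$. Since $\langle\mathbf 1,x\rangle=k$, their outputs determine the *reading*
$$\tilde v=\frac\delta2\sum_{|j|\le J}\operatorname{sign}(v-j\delta+sz_j).\tag{5}$$

Let $\epsilon$ be the absolute constant in (6) below, and let $C_0=3/\sqrt\epsilon$. For $d=k,\lfloor k/2\rfloor,\dots,1$, the matrix $A$ contains the ladder of every row of $B_d$, with
$$L=L_d:=C_0k/\sqrt d,\qquad\alpha=\sqrt d/20,\qquad a=1/(4+4C_0).$$

> **Algorithm 1: Iterated top-$k$ selection.** Start with any $\hat x\in\mathcal X$ and $d=k$. While $d\ge1$:
>
> 1. Compute the reading $\tilde v_b$ of each row $b$ of $B_d$. Accept $b$ if $|\tilde v_b|\le L+\alpha$.
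> 2. Set $\ell=\hat x+R_d^{-1}\sum_{b\text{ accepted}}(\tilde v_b-\langle b,\hat x\rangle)\,b$.
> 3. Replace $\hat x$ by the indicator of the $k$ largest entries of $\ell$, and $d$ by $\lfloor d/2\rfloor$.
>
> Return $\hat x$.

**Theorem 1 (Bounded entries).** *If $\sigma\le k/\log^3n$, this matrix has entries in $[-1,1]$ and $m=\tilde O(\sigma k)$ rows. Algorithm 1 runs in polynomial time and has $P_{\rm all}\to0$.*

The large thresholds violate (2). However, a signal that needs them makes some measurements large, and those measurements can serve as thresholds at little cost in power. This gives the next result.

**Theorem 2 (Power constraint).** *If $\sigma^2=O(k)$, there is a matrix satisfying (2) with $m=\tilde O(\sigma k^{7/6}+k^{4/3})$ rows, and a polynomial-time decoder with $P_{\rm all}\to0$.*

### 2.2 Lower bounds on sample complexity

**Theorem 3 (Lower bound for all matrices).** *Let $n\ge k^{5/2}$ and let $A$ satisfy (3). If*
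$$m\le\frac{\min\{\sigma^2,k\}\sqrt k}{\log^{50}n},$$
*then every decoder has $P_{\rm all}\ge\frac12-o(1)$.*

The power of the logarithm is not optimized. The proof also allows arbitrary known thresholds inside the sign in (1), so dithering does not avoid the bound. Theorems 1–3 give the following.

**Corollary 4 (Constant signal-to-noise ratio).** *Let $\sigma^2\asymp k$ and $n^{\Omega(1)}\le k\le n^{2/5}$. The sample complexity of (4) is $\tilde\Theta(k^{3/2})$ under (3). Under (2) it lies between $\tilde\Omega(k^{3/2})$ and $\tilde O(k^{5/3})$.*

**Remark.** Quantization is essential here. Suppose $Ax+\sigma z$ is observed, with $A$ and $z$ Gaussian. Whether least squares prefers $x'$ to $x$ depends only on $w=x'-x$. At Hamming distance $2j$ there are at most $n^{2j}$ differences. Each causes an error with probability at most
$$\mathbb Ee^{-\|Aw\|^2/(8\sigma^2)}=\big(1+j/(2\sigma^2)\big)^{-m/2}.$$
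So $m\ge6(k+2\sigma^2)\log n$ suffices for all signals simultaneously.

### 2.3 Tight upper and lower bounds for Gaussian matrices

**Theorem 5 (Gaussian matrices).** *Let $A$ have iid $\mathcal N(0,1)$ entries. Suppose $n\ge k^{5/2}$ and $\min\{\sigma,\sqrt k\}\ge\log^{10}n$. Put $m^*=(\sigma k^{3/2}+\sigma^2)\log n$.*

- *If $m\le cm^*$, every decoder has $P_{\rm all}\ge1/3$.*
- *If $m\ge Cm^*$, some decoder has $P_{\rm all}\to0$. For $\sigma^2\ge k$, the top-$k$ algorithm of [1] is such a decoder.*

## 3 Proofs

Let $f$ and $F$ be the density and distribution function of a noise coordinate. In both models $f$ is even and positive, $f(t)\le e^{-|t|}$, and $|f'(t)|\le(1+|t|)f(t)$.

### 3.1 Proof of Theorem 1

A random $\pm1$ matrix with $R\ge Cd\log n$ rows, scaled by $R^{-1/2}$, preserves the squared norms of all $4d$-sparse vectors within a factor $1\pm\frac1{40}$, except with probability $2e^{-cR}$ [16, Theorem 9.2]. Apply this to every submatrix of $B_d$ that omits at most $\epsilon R_d$ rows. For a small constant $\epsilon$, a union bound gives, outside a negligible event,
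$$\Big|\frac1{R_d}\sum_{b\in G}\langle b,w\rangle^2-\|w\|^2\Big|\le\frac{\|w\|^2}{20}\tag{6}$$
for all $d$, all $4d$-sparse $w$, and all sets $G$ of at least $(1-\epsilon)R_d$ rows of $B_d$. Assume (6) from now on.

**Lemma 6.** *Let $s\le n^2\alpha$, $0<\delta\le\alpha^2/(\Lambda(s+\alpha))$ and $J\delta\ge2L+\Lambda s$. For fixed $|v|\le2L$, the reading (5) satisfies $|\tilde v-v|\le\alpha$ outside a negligible event.*

*Proof.* The mean of $\tilde v$ is unchanged if every $z_j$ is replaced by $z_0$. After this replacement, $\tilde v$ is within $\delta/2$ of $v+sz_0$ clipped to $[-J\delta,J\delta]$. So the bias is at most $\delta/2+2se^{-\Lambda}\le\alpha/2$.

The summands in (5) are independent and bounded by $\alpha/\Lambda$. Their total variance is at most
$$\delta^2\sum_je^{-|v-j\delta|/s}\le C\delta(s+\delta)\le C\alpha^2/\Lambda.$$
Bernstein's inequality finishes the proof. ∎

**Lemma 7.** *Suppose $\hat x$ misses at most $d$ elements of the support of $x$. Perform steps 2 and 3 with a matrix $B_{d'}$, $d'\ge d$. Suppose at least $(1-\epsilon)R_{d'}$ rows are accepted, each with reading error at most $\sqrt d/10$. Then the new estimate misses at most $\lfloor d/2\rfloor$ elements.*

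*Proof.* Suppose it misses $j$ elements, and put $j'=\min\{j,d\}$. Let $w$ equal $1$ on $j'$ wrongly selected indices, $-1$ on $j'$ missed indices, and $0$ elsewhere. Then $\langle\ell,w\rangle\ge0$ and $\langle x,w\rangle=-j'$.

If $B$ is the accepted submatrix and $e$ is the vector of reading errors, then
$$\ell-x=(R_{d'}^{-1}B^TB-\mathrm{Id})(x-\hat x)+R_{d'}^{-1}B^Te.$$
Therefore (6) gives
$$j'\le\langle\ell-x,w\rangle\le\frac{\sqrt{2d}\sqrt{2j'}}{20}+\frac{\sqrt d}{10}\sqrt{2.1j'}\le\frac{\sqrt{dj'}}4 .$$
Thus $j'\le d/16$, which forces $j=j'$. ∎

A ladder depends on $x$ only through the integer $v\in[-k,k]$. So Lemma 6 holds simultaneously for all ladders, all such integers with $|v|\le2L$, and $v=\pm2L$. Readings are monotone in $v$. Hence rows with $|v|>2L$ are rejected, rows with $|v|\le L$ are accepted, and every accepted reading has error at most $\alpha$.

Split $x$ into at most $2k/d$ pieces of weight at most $d$. By (6), $\|B_dx\|\le3k\sqrt{R_d/d}$. Consequently,
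$$\text{at most }\epsilon R_d\text{ rows }b\text{ of }B_d\text{ have }|\langle b,x\rangle|>L_d.\tag{7}$$
Lemma 7 now applies in every round and for every $x$, so the algorithm returns $x$.

The entries of $A$ are at most $a(2+2C_0)+\Lambda\sigma/k\le1$ in absolute value. Round $d$ uses
$$R_d(2J+1)=\tilde O\big((k/\sqrt d+\sigma)(\sigma+\sqrt d)\big)=\tilde O(\sigma k)$$
rows, and there are $O(\log n)$ rounds. ∎

### 3.2 Making a signal imitate its neighbor

Call a distribution $\nu$ on $\mathbb R$ *$h$-spread* if every closed interval of length $2h$ has mass at most $0.9$.

**Lemma 8.** *Let $\nu$ be finitely supported and $h$-spread, and let $|\Delta|(1+1/h)\le\Lambda^{-3}$. There is a function $\psi(u,t)$ with the following properties.*

1. *$\int\psi(u,t)\,d\nu(u)=0$, $\int\psi(u,t)f(t)\,dt=0$, and $|\psi|\le C\Lambda^{-2}$.*
2. *If $\zeta$ has density $(1+\psi(u,\cdot))f$ and $\zeta'$ has density $f$, then $|\mathbb P(u+\zeta\ge0)-\mathbb P(u+\Delta+\zeta'\ge0)|\le e^{1-\Lambda}$.*
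3. *$\int(\psi(u,t)-\psi(u',t))^2f(t)\,dt\le C\Delta^2(1+1/h)(u-u')^2/h^2$.*
4. *If $h\le1$, then $\iint\psi^2f\,dt\,d\nu\le C\frac{\Delta^2}h\int\frac{d\nu(u)}{1+u^2}$.*

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\Lambda,\Lambda]$, vanishes outside $[-\Lambda-1,\Lambda+1]$, and has $|\chi'|\le2$. Put $E(t)=\chi(t)(F(t)-F(t-\Delta))$. On the support of $\chi$, the density changes by at most a constant factor between $t$ and $t-\Delta$. Hence
$$|E(t)|+|E'(t)|\le C|\Delta|(1+|t|)f(t).$$

Write $v=(t+u)/h$, $K(v)=1/(1+v^2)$ and $\kappa(t)=\int K(v)\,d\nu(u)$. Since $\nu$ is $h$-spread, $\kappa\le0.95$. Also $|\kappa'|\le1/h$. Define
$$\Psi(u,t)=E(t)\,\frac{K(v)-\kappa(t)}{1-\kappa(t)},\qquad\psi(u,t)=-\frac{\partial_t\Psi(u,t)}{f(t)}.$$
The function $\Psi$ has mean zero under $\nu$ and compact support in $t$. This gives both identities in part 1. Part 2 follows from
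$$\int_{-u}^\infty\psi f\,dt=\Psi(u,-u)=E(-u).$$

Differentiation gives $\psi=a_0(t)+a_1(t)K(v)+a_2(t)K'(v)$. Each $a_i$ vanishes for $|t|>\Lambda+1$ and satisfies $|a_i(t)|\le C|\Delta|(1+1/h)(1+|t|)$. This proves the bound on $|\psi|$.

We have $|K'|,|K''|\le CK$ and
$$Q(u):=\int(1+|t|)^2f(t)K(v)^2\,dt\le C\min\{1,h\}.$$
Thus $\int(\partial_u\psi)^2f\,dt\le C\Delta^2(1+1/h)/h^2$, and Minkowski's inequality gives part 3.

For $h\le1$ we have $1+u^2\le2(1+t^2)(1+v^2)$, so $Q(u)\le Ch/(1+u^2)$. Since $\psi$ has mean zero under $\nu$, we also have $\int\psi^2d\nu\le\int(\psi-a_0)^2d\nu$. Part 4 follows. ∎

**The coupling.** Fix $A$ and any randomness of the decoder. Let $g$ have a distribution $\pi$ on a finite set. Suppose $x(g)\ne x'(g)$ are signals with
$$Ax(g)=\sigma u(g),\qquad Ax'(g)=\sigma(u(g)+\Delta),$$
where $\Delta\in\mathbb R^m$ is fixed. Choose a set of *active* rows, each with a scale $h_r$ satisfying
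$$|\Delta_r|(1+1/h_r)\le\Lambda^{-3}.\tag{8}$$

Draw $g$, and then draw $(z_r,z'_r)$ for $r=1,\dots,m$ in order. Let $\pi_r$ be the law of $g$ given $z_{<r}$, and let $\nu_r$ be the law of $u_r(g)$ under $\pi_r$. An active row is *stuck* if $\nu_r$ is not $h_r$-spread.

- If row $r$ is active and not stuck, take $\psi_r$ from Lemma 8 applied to $(\nu_r,h_r,\Delta_r)$. Draw $z_r$ with density $(1+\psi_r(u_r(g),\cdot))f$ and $z'_r$ with density $f$. Couple them so that $u_r(g)+z_r$ and $u_r(g)+\Delta_r+z'_r$ differ in sign with probability at most $e^{1-\Lambda}$.
- Otherwise set $\psi_r=0$ and draw $z_r=z'_r$ with density $f$.

The coordinates of $z'$ are iid with density $f$. So are those of $z$: by Lemma 8(1), the density of $z_r$ given $z_{<r}$ is exactly $f$. Bayes' rule gives
$$\pi_r(g)=\pi(g)\mathcal L_r(g),\qquad \mathcal L_r(g)=\prod_{i<r}\big(1+\psi_i(u_i(g),z_i)\big).\tag{9}$$

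If all signs agree, the decoder errs on $x(g)$ under $z$ or on $x'(g)$ under $z'$. Hence, for this $A$,
$$2P_{\rm all}\ge1-me^{1-\Lambda}-\mathbb P(\text{a row is stuck})-\mathbb P(\text{signs differ in an inactive row}).\tag{10}$$

### 3.3 Proof of Theorem 3

By Markov's inequality we may fix $A$ with $\|A\|_F^2\le\Lambda mn$. Let $a_1,\dots,a_n$ be its columns. Put $N=\lfloor n/2\rfloor$, $\theta=\Lambda^{-25}$, and
$$v_l=\frac{a_{2l-1}-a_{2l}}{2\sigma}\qquad(l\le N).$$
Write $v_{rl}$ for the $r$th coordinate of $v_l$. The hypothesis gives
$$1\le m\le\theta k^{3/2},\qquad\frac1N\sum_l\|v_l\|^2\le2\Lambda\theta\sqrt k.\tag{11}$$

We first select one pair of columns to confuse. We also select other pairs that can move every relevant row, with no single pair having much influence.

**Lemma 9.** *There are an index $l_0$ and a set $I\subseteq[N]\setminus\{l_0\}$, $|I|<k$, with the following property. Put $\Delta=2v_{l_0}$. For rows with $\Delta_r\neq0$, put*
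$$b_r=(v_{rl})_{l\in I},\qquad s_r=\|b_r\|,\qquad e_r=b_r/s_r,\qquad w_r=\Delta_r^2(1+1/s_r)^2.$$
*Then $s_r\ge\Lambda^6|\Delta_r|$ for these rows, and, summing over them,*
$$\Big(\sum_rw_r\Big)\Big(\sum_rw_re_{rl}^2\Big)\le\Lambda^{-24}\quad\text{for every }l\in I.\tag{12}$$

*Proof.* For a given $l_0$, let $E_r=\{l:|v_{rl}|\ge|v_{rl_0}|\}$ and $p_r=|E_r|/N$. For uniform $l_0$, ranking the entries shows that $\mathbb E[1/p_r]\le\sum_{j\le N}1/j\le\Lambda$. By Markov's inequality, some $l_0$ has
$$\|\Delta\|^2\le24\Lambda\theta\sqrt k,\qquad Z:=\sum_r1/p_r\le3\Lambda\theta k^{3/2}.$$
Fix it. Since $n\ge k^{5/2}$, we have $|E_r|\ge N/Z\ge4k$.

Consider the probability distribution
$$q=\tfrac12\operatorname{Unif}[N]+\tfrac12\sum_r\frac{\operatorname{Unif}(E_r)}{p_rZ}.$$
Whenever $|U|\le2k$,
$$q(E_r\setminus U)\ge q_r:=\tfrac14\Big(p_r+\frac1{p_rZ}\Big)\ge\frac1{2\sqrt Z}.\tag{13}$$
Set $t_r=\lfloor kq_r/\Lambda\rfloor$. By (11), $k\ge\theta^{-2/3}$. It follows that
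$$\Lambda^{13}\le t_r\le k,\qquad\sum_r1/t_r\le8\Lambda Z/k\le24\Lambda^2\theta\sqrt k.$$
We will arrange that $I$ contains at least $t_r$ elements of each $E_r$. From now on, ignore rows with $\Delta_r=0$.

*Two potentials.* For $S\subseteq[N]\setminus\{l_0\}$, define
$$\Theta(S)=\sum_r\Big(1-\frac{|S\cap E_r|}{t_r}\Big)_+,\qquad
\Gamma(S)=\sum_r\Delta_r^2\,G\Big(t_rv_{rl_0}^2+\sum_{l\in S}v_{rl}^2\Big),$$
where $G(\tau)=\log(1+\tau)-1/\tau$. Since $G$ is increasing and concave, $\Gamma$ is monotone and submodular. Also $1+\sum_l\|v_l\|^2\le n^2$, so
$$\Gamma(S)-\Gamma(\emptyset)\le2\|\Delta\|^2\log n+4\sum_r1/t_r\le W:=\Lambda^3\theta\sqrt k.$$
Put $\gamma=4W/k$. Call $S$ *balanced* if $\Gamma(S)-\Gamma(S\setminus\{l\})\le\gamma$ for all $l\in S$.

*One round.* Let $S$ be balanced, with $|S|<k$ and $\Theta(S)>0$. Call $l\notin S\cup\{l_0\}$ *useful* if $\Theta(S\cup\{l\})\le(1-\Lambda/k)\Theta(S)$. For any $U\supseteq S\cup\{l_0\}$ with $|U|\le2k$, (13) gives
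$$\sum_{l\notin U}q(l)\big(\Theta(S)-\Theta(S\cup\{l\})\big)=\sum_{r:\,|S\cap E_r|<t_r}\frac{q(E_r\setminus U)}{t_r}\ge\frac\Lambda k\Theta(S).$$
Thus a useful index exists outside every such $U$, so there are at least $k$ useful indices.

Choose an inclusion-minimal nonempty set $D$ of useful indices with
$$\Gamma(S\cup D)-\Gamma(S)\le\gamma|D|.$$
One exists because any $k$ useful indices qualify. By minimality, every $l\in D$ satisfies
$$\Gamma(S\cup D\setminus\{l\})-\Gamma(S)\ge\gamma(|D|-1).$$
Hence removing $l\in D$ from $S\cup D$ lowers $\Gamma$ by at most $\gamma$. Submodularity gives the same for $l\in S$. So $S\cup D$ is balanced, and by monotonicity
$$|D|\le1+\big(\Gamma(S\cup D)-\Gamma(S)\big)/\gamma.$$
Replace $S$ by $S\cup D$. This multiplies $\Theta$ by at most $1-\Lambda/k$.

*Termination.* Start from $S=\emptyset$. After $j\le k/2$ rounds, $|S|\le j+W/\gamma\le3k/4$. A positive value of $\Theta$ is at least $1/k$, while $m(1-\Lambda/k)^{\lfloor k/2\rfloor}<1/k$. So within $\lfloor k/2\rfloor$ rounds we reach a balanced set $I$ with $\Theta(I)=0$.

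Then $s_r^2\ge t_rv_{rl_0}^2=t_r\Delta_r^2/4$. This gives $s_r\ge\Lambda^6|\Delta_r|$ and
$$\sum_rw_r\le2\|\Delta\|^2+8\sum_r1/t_r\le W.$$
The argument of $G$ in row $r$ is now at most $2s_r^2$, and $G'(2s^2)\ge(1+1/s)^2/(16s^2)$. Concavity and balance therefore give $\sum_rw_re_{rl}^2\le16\gamma$ for $l\in I$. Finally, $16W\gamma=64\Lambda^{-44}\le\Lambda^{-24}$. ∎

For $g\in\{\pm1\}^I$, let the support of $x(g)$ contain $2l-1$ if $g_l=1$ and $2l$ if $g_l=-1$. It also contains $2l_0$, and fixed indices from other pairs that bring the weight to $k$. Obtain $x'(g)$ by replacing $2l_0$ with $2l_0-1$.

This is the setting of Section 3.2. Rows with $\Delta_r=0$ are declared inactive, and their signs always agree. In the other rows, $u_r(g)=\mu_r+\langle b_r,g\rangle$ for some constant $\mu_r$. We use the same formula to define $u_r$ on $\mathbb R^I$.

**Step 1: the prior.** Put
$$\eta=\Lambda^{-10},\qquad\omega_r=\Delta_r^2(1+1/s_r),\qquad M_r=2\Lambda(1+s_r).$$
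Choose convex $C^2$ functions $\rho_r$ with $\rho_r''=1$ on $[-M_r,M_r]$ and $|\rho_r'|\le2M_r$. Let $\lambda\in\mathbb R^I$ maximize
$$\sum_r\frac{\omega_r}{s_r^2}\rho_r(u_r(\lambda))-\frac\eta2\|\lambda\|^2.$$
A maximizer exists because the sum grows at most linearly. The first-order condition, Cauchy–Schwarz and (12) give
$$\eta|\lambda_l|\le4\Lambda\sum_rw_r|e_{rl}|\le4\Lambda^{-11}.$$
Thus $|\lambda_l|\le1/2$. Let $\pi$ be the product distribution on $\{\pm1\}^I$ with mean $\lambda$.

Declare row $r$ active if $|u_r(\lambda)|\le M_r$, and set
$$H=\sum_{r\text{ active}}\omega_re_re_r^T.$$
The second-order condition and (12), respectively, give
$$\|H\|_{\rm op}\le\eta,\qquad\sum_lH_{ll}^2\le(\operatorname{tr}H)\max_lH_{ll}\le\eta^2.\tag{14}$$
Take $h_r=s_r/\Lambda^2$. Active rows have $\Delta_r^2\le\omega_r\le\eta$ and $|\Delta_r|/h_r\le\Lambda^{-4}$, so (8) holds.

In an inactive row with $\Delta_r\ne0$, we have $|\langle b_r,g-\lambda\rangle|\le\Lambda s_r$ by Hoeffding's inequality, and $|z_r|\le\Lambda$, outside a negligible event. Since $|\Delta_r|\le s_r$, both signs then equal the sign of $u_r(\lambda)$. By (10), it remains to show that each active row is stuck with negligible probability.

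**Step 2: moving one row.** Fix an active row $r$ and write $e=e_r$. Using fresh randomness, we modify $g$ into a point $\tilde g$, whose law we denote by $\tilde\pi$. Outside a negligible event, it will satisfy
$$|u_r(\tilde g)-u_r(g)|>2h_r,\qquad\tilde\pi(\tilde g)\le3\pi(\tilde g),\qquad\|H^{1/2}(\tilde g-g)\|^2\le C\Lambda\eta.\tag{15}$$

If some $|e_l|>\Lambda^{-2}$, flip one fixed such coordinate. All three inequalities then hold surely.

Otherwise, independently flip each coordinate having $g_le_l<0$ with probability $|e_l|/\Lambda$. The flip indicators $\xi_l$ are independent, and their means $\bar\xi_l$ lie between $|e_l|/(4\Lambda)$ and $|e_l|/\Lambda$. We check (15) in order.

- We have $u_r(\tilde g)-u_r(g)=2s_r\sum_l|e_l|\xi_l$. The sum has mean at least $1/(4\Lambda)$ and terms in $[0,\Lambda^{-2}]$. By Chernoff's bound it is at least $1/(8\Lambda)$, except with probability $e^{-\Lambda/32}$.
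- The quantity $\log(\tilde\pi(\tilde g)/\pi(\tilde g))$ is a sum of independent terms of size $O(\bar\xi_l)$ and mean $O(\bar\xi_l^2)$. Since $\|\bar\xi\|\le1/\Lambda$, Hoeffding's inequality bounds it by $1$ outside a negligible event.
- The quantity $Y=\|H^{1/2}(\tilde g-g)\|$ is a convex $2\sqrt\eta$-Lipschitz function of $\xi$. By (14),
$$\mathbb EY^2\le4\eta\|\bar\xi\|^2+4\sum_l\bar\xi_lH_{ll}\le8\eta.$$
Talagrand's inequality [17] states that a convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its median by $t$ with probability at most $2e^{-t^2/4}$. So $Y\le C\sqrt{\Lambda\eta}$ outside a negligible event.

**Step 3: the earlier noise barely detects the move.** Condition on $g,\tilde g$ satisfying (15). For $i<r$, let
$$X_i=\frac{1+\psi_i(u_i(\tilde g),z_i)}{1+\psi_i(u_i(g),z_i)}-1.$$
This is zero for inactive and stuck rows. For the others, Lemma 8 shows that, given $z_{<i}$, it has mean zero and absolute value at most $C\Lambda^{-2}$. Its conditional second moment is at most $C\Lambda^6\omega_i\langle e_i,\tilde g-g\rangle^2$.

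These bounds do not depend on $z$, and they sum to at most $C\Lambda^7\eta=C\Lambda^{-3}$. Since $(1+X_i)^{-\Lambda}\le1-\Lambda X_i+C\Lambda^2X_i^2$, successive conditioning gives
$$\mathbb E\big[(\mathcal L_r(g)/\mathcal L_r(\tilde g))^\Lambda\,\big|\,g,\tilde g\big]\le e^{C/\Lambda}\le2.$$
By Markov's inequality, outside a negligible event,
$$\mathcal L_r(g)\le2\mathcal L_r(\tilde g).\tag{16}$$

**Step 4: the row is not stuck.** Let $\mathcal E$ be the event that (15) and (16) hold. Its complement is negligible, so $\mathbb P(\mathcal E\mid z_{<r})\ge3/4$ outside a negligible set of $z_{<r}$. Fix such a $z_{<r}$.

By (9), the conditional law of $(g,\tilde g)$ is $\mathbb P(g,\tilde g)\mathcal L_r(g)$. Let $V$ be a closed interval of length $2h_r$. On $\mathcal E$, if $u_r(g)\in V$ then $u_r(\tilde g)\notin V$. Hence
$$\nu_r(V)-\frac14\le\sum_{(g,\tilde g)\in\mathcal E,\ u_r(g)\in V}\mathbb P(g,\tilde g)\mathcal L_r(g)\le6\sum_{\tilde g:\,u_r(\tilde g)\notin V}\pi(\tilde g)\mathcal L_r(\tilde g)=6\big(1-\nu_r(V)\big).$$
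Thus $\nu_r(V)\le25/28<0.9$, and row $r$ is not stuck. A union bound over the $m\le n$ rows, together with (10), completes the proof. ∎

## 4 Conclusion and open problems

At constant signal-to-noise ratio, passing from "for each" to "for all" raises the number of one-bit measurements by a polynomial factor, whatever the matrix. The optimal exponent of $k$ is $3/2$ under the energy constraint and $2$ for Gaussian matrices.

We have not determined the exponent under the stricter constraint (2), where it lies in $[3/2,5/3]$. Our lower bound makes no use of the restriction that (2) places on row means. It is also open whether $\tilde O(\sigma k)$ is optimal under (3) throughout $1\le\sigma\le k/\log^3 n$, and how far the assumption $n\ge k^{5/2}$ can be relaxed.

## Appendix A: Proofs

### A.1 Missing proof from Section 2.1

*Proof of Theorem 2.* Put $D=\lceil k^{1/3}\rceil$ and $T=180L_D/\sqrt\epsilon$. In round $d$, keep $\alpha=\sqrt d/20$.

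**Main rows.** Give each row of $B_d$ a ladder with range $L=\min\{L_d,T\}$ and gain $a=\sqrt k/L$. Then $s=\sigma L/\sqrt k=O(L)$. Each row has expected power $a^2(k+j^2\delta^2)=\tilde O(k)$. The number of these rows is
$$\tilde O\big(L(s+\sqrt d)\big)=\tilde O(\sigma T^2/\sqrt k+k)=\tilde O(\sigma k^{7/6}).$$

**Backup rows.** For $d<D$, put
$$\delta_0=\frac{\alpha^2}{4\Lambda(\sigma+\alpha)},\qquad J_0=\Big\lceil\frac{2(2L_D+\Lambda\sigma)}{\delta_0}\Big\rceil.$$
For every row $b$ of $B_D$, every row $b'$ of $B_d$, and every $M\in\{T/2,T,2T,\dots\}$ with $M\le k$, add the rows
$$b-\frac{j\delta_0}{M}\,b',\qquad|j|\le J_0.\tag{17}$$
Each has expected power $k(1+j^2\delta_0^2/M^2)=\tilde O(k)$. Their number is
$$\tilde O\big(D(L_D+\sigma)(\sigma+\sqrt d)\big)=\tilde O(\sigma k^{7/6}+k^{4/3}).$$

Append zero rows until the average expected power is at most $k$, which costs a polylogarithmic factor. Then permute the rows uniformly at random, so that (2) holds.

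**Decoding.** If at least $(1-\epsilon)R_d$ main readings are accepted, proceed as in Algorithm 1. Otherwise (7) shows that $L=T<L_d$, so $d<D$. We then use the backup rows to read $B_Dx$.

For a rejected row $b'$, write $v'=\langle b',x\rangle$ and $\hat v'=\langle b',\hat x\rangle$. Rejection implies $|v'|>T$. Call $b'$ *good* if $|v'-\hat v'|\le3\sqrt{d/\epsilon}$. Since $\|B_d(x-\hat x)\|^2\le3dR_d$, more than two thirds of the rejected rows are good. For a good row,
$$\Big|\frac{|\hat v'|}{|v'|}-1\Big|\le\frac{\alpha}{3L_D}\le\frac12.\tag{18}$$

Choose $M$ with $M\le|\hat v'|<2M$. Such an $M$ exists for a good row; if none exists, report the estimate $0$. For a good row, (17) is a ladder for $v=\langle b,x\rangle$ with noise level $\sigma$ and spacing
$$\delta_0|v'|/M\in[\delta_0/2,4\delta_0].$$
So Lemma 6 applies with range $L_D$. It applies to all $x$ at once, because the outputs depend on $x$ only through the integers $v,v'\in[-k,k]$. As before, include $v=\pm2L_D$ in the union bound.

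The decoder evaluates (5) with the prefactor $\delta_0|\hat v'|/(2M)$, which it knows. By (18), the result is within $2\alpha$ of $v$ when $|v|\le2L_D$. By monotonicity, it is at least $2L_D-2\alpha$ when $v>2L_D$, and symmetrically when $v<-2L_D$.

The median over rejected $b'$ has the same properties. Accept $b$ if this median is at most $L_D+2\alpha$ in absolute value. Accepted readings have error at most $2\alpha=\sqrt d/10$, and by (7) at least $(1-\epsilon)R_D$ rows are accepted. Lemma 7 with $d'=D$ completes the round. ∎

### A.2 Missing proof from Section 2.3

*Proof of the lower bound in Theorem 5.* By [1, Corollaries 6 and 7], average error at most $1/3$ requires
$$m\ge\frac{k+\sigma^2}{2}\Big(\log\frac nk-\frac{\log n}3-O(1/k)\Big)\ge c\sigma^2\log n.$$
Adding rows cannot hurt, so it remains to treat $m=\lfloor c_1\sigma k^{3/2}\log n\rfloor$ for a small constant $c_1$.

Let $g$ be a uniform $(k-1)$-subset of $\{3,\dots,n\}$. Let $x(g)$ and $x'(g)$ have supports $g\cup\{1\}$ and $g\cup\{2\}$. Condition on the first two columns of $A$. With probability $1-o(1)$, they give $\|\Delta\|_\infty\le\Lambda/\sigma$ and $\|\Delta\|^2\le3m/\sigma^2$.

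Make every row active, with $h=\frac1{10}\min\{1,\sqrt k/\sigma\}$. Then (8) holds. In the coupling, $z$ has the same law for every $A$, and $\pi_r$ depends only on $z_{<r}$ and the earlier rows. Thus $\pi_r$ is independent of the remaining entries of row $r$.

**The posterior stays diffuse.** By (9), $\mathcal D_r=\mathrm{KL}(\pi_r\|\pi)$ is a nonnegative submartingale. Averaged over $A$ and $g$, the variable $u_r(g)$ is Gaussian with variance $(k-1)/\sigma^2$. Using $(1+\psi)\log(1+\psi)\le\psi+\psi^2$ and Lemma 8(4), we obtain
$$\mathbb E\mathcal D_{m+1}\le\frac{C\|\Delta\|^2}{h}\min\Big\{1,\frac\sigma{\sqrt k}\Big\}\le\frac{Cm}{\sigma\sqrt k}.$$
For small $c_1$, Doob's inequality shows that with probability at least $0.9$, every $r$ satisfies
$$\mathcal D_r\le(k\log n)/50.\tag{19}$$

For any set $U$ with $|U|\le\Lambda k$,
$$\pi(|g\cap U|\ge k/2)\le2^k\big(\Lambda k/(n-2)\big)^{k/2}\le n^{-k/4}.$$
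Data processing gives $\pi_r(S)\le(\mathcal D_r+\log2)/\log(1/\pi(S))$ for any event $S$. So under (19), the displayed event has $\pi_r$-probability at most $0.1$.

**Stuck rows are rare.** Draw $t=\lfloor\Lambda\rfloor$ independent sets $g_1,\dots,g_t$ from $\pi_r$. Let $\mathcal F$ be the event that, for every $j$,
$$\Big|g_j\cap\bigcup_{i<j}g_i\Big|<k/2\quad\text{and}\quad|u_r(g_j)-u_r(g_1)|\le2h.$$
If row $r$ is stuck and (19) holds at $r$, then $\mathcal F$ has conditional probability at least $0.8^t$.

Now instead fix sets satisfying the intersection conditions, and average over row $r$. Each $g_j$ has at least $k/4$ new elements. So $u_r(g_j)$, given the entries on the earlier sets, is Gaussian with standard deviation at least $\sqrt k/(2\sigma)\ge5h$. Hence $\mathbb P(\mathcal F)\le0.4^{t-1}$.

The probability that row $r$ is stuck while (19) holds at $r$ is therefore at most $3\cdot2^{-t}$, which is negligible. Averaging (10) over $A$ gives $P_{\rm all}\ge0.45-o(1)$. ∎

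*Proof of the upper bound for $\sigma^2\ge k$.* Fix $x$, an index $i$ in its support, and an index $j$ outside it. Put $Q_r=A_{ri}-A_{rj}$ and $Y_r=(y_r-\operatorname{sign}z_r)Q_r$. Then
$$(A^Ty)_i-(A^Ty)_j=\sum_r\operatorname{sign}(z_r)Q_r+\sum_rY_r.$$
The first sum is $\mathcal N(0,2m)$ and does not depend on $x$. With probability $1-o(1)$, it is at most $4\sqrt{m\log n}$ in absolute value for all $i,j$.

Stein's lemma gives
$$\mathbb EY_r=\frac2\sigma\mathbb Ef(\langle A_r,x\rangle/\sigma)\ge c_2/\sigma.$$
Given $A_r$, the variable $Y_r$ is nonzero with probability at most $|\langle A_r,x\rangle|/\sigma$. Hence $\mathbb E|Y_r|^p\le p!\,C^p\sqrt k/\sigma$ for integers $p\ge2$. Bernstein's inequality gives
$$\mathbb P\Big(\sum_rY_r\le\frac{c_2m}{2\sigma}\Big)\le e^{-cm/(\sigma\sqrt k)}.$$
Take a union bound over the at most $n^{k+2}$ triples $(x,i,j)$. For $m\ge Cm^*$, with probability $1-o(1)$, every support index outranks every other index, for every $x$. ∎

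*Proof of the upper bound for $\sigma^2\le k$.* Use maximum likelihood. For $x\ne x'$, the variables
$$S=\langle A_r,x+x'\rangle/2,\qquad V=\langle A_r,x-x'\rangle/2$$
are independent centered Gaussians, with $\operatorname{Var}S\le k$ and $\operatorname{Var}V\ge1/2$. So with probability at least $c\sigma/\sqrt k$ we have $|S|\le\sigma$ and $|V|\ge1$.

On this event, the two output probabilities $F((S\pm V)/\sigma)$ differ by at least $c/\sigma$. Their Bhattacharyya coefficient is then at most $1-c/\sigma^2$. Consequently, on the output $y(x)$, the likelihood of $x'$ reaches that of $x$ with probability at most $e^{-cm/(\sigma\sqrt k)}$. A union bound over the at most $n^{2k}$ pairs finishes the proof. ∎
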